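# Renyi Entropy Estimation by Planting a Collision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Obremski and Skorski (APPROX/RANDOM 2017), which bounds the number $n$ of samples needed to estimate Renyi entropy in terms of the entropy itself. We also shorten their two-point lower bound. The statements proved are the following.

- For integer $\alpha\ge 2$, accuracy $0<\delta\le 1$ and error probability $0<\epsilon\le\frac12$, it suffices to take $n=O_\alpha\big(2^{(1-\frac1\alpha)H_\alpha}\delta^{-2}\log(1/\epsilon)\big)$. A single run of the falling-power estimator achieves this, with explicit constants.
- For real $\alpha>1$, alphabet size $K\ge4$, accuracy $0<\delta<\frac12$ and error probability $\frac13$, every estimator needs $n=\Omega\big(\delta^{-\frac1\alpha}K^{1-\frac1\alpha}\big)$ in the worst case.

The upper bound comes from one observation. By the triangle inequality, forcing $\alpha$ samples to collide raises the $\alpha$-th root of the collision count by at most $2\alpha$. This makes both tails of the root decay geometrically. The proof uses no variance computation, no median trick and no external concentration inequality.

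**Keywords and phrases** Renyi entropy, sample complexity, collisions, size-bias coupling

## 1 Introduction

### 1.1 Renyi Entropy

For an integer $\alpha\ge2$, the chance that $\alpha$ independent draws from a distribution $p$ all coincide is the power sum $p_\alpha=\sum_x p(x)^\alpha$. Renyi entropy $H_\alpha(p)$ expresses this chance on a logarithmic scale. It is used wherever coincidences matter, for instance in randomness extraction and distribution testing; see [1, 7] for further applications.

### 1.2 Estimation and Sample Complexity

Acharya, Orlitsky, Suresh and Tyagi [1] showed that $\Theta(K^{1-1/\alpha})$ samples are necessary and sufficient on $K$ symbols, for a fixed integer order $\alpha\ge 2$ and fixed small accuracy and error probability. Obremski and Skorski [7, Theorem 6 and Corollary 7] replaced $K$ by $2^{H_\alpha(p)}$ in the upper bound. This is the theorem we reprove. Its estimator is Algorithm 1.

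> **Algorithm 1: The falling-power estimator [1, 7]**
>
> **Input:** an integer $\alpha\ge2$ and samples $X_1,\dots,X_n$, where $n\ge\alpha$
>
> 1. $n(x)\leftarrow\#\{i: X_i=x\}$ for each symbol $x$
> 2. $M\leftarrow\sum_x n(x)^{\underline\alpha}\big/n^{\underline\alpha}$
> 3. $H\leftarrow\frac1{1-\alpha}\log M$, with $H=+\infty$ if $M=0$
>
> **Output:** the estimates $M$ of $p_\alpha$ and $H$ of $H_\alpha(p)$

The known proofs of this theorem follow two routes. The first bounds the variance of $M$ and then combines independent batches to gain confidence. The variance is computed exactly in [7], and Skorski [8, 9] later streamlined the computation. Adibi and Krysta [2] also use batches, in a study of growing orders.

The second route is due to Skorski [10]. He shows that a smoothed $\alpha$-th root of the collision count is self-bounding, and applies the inequalities of Boucheron, Lugosi and Massart for such functions. This removes the batches and improves the dependence on $\alpha$.

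### 1.3 Our contribution

#### 1.3.1 Results

**(a)** For integer $\alpha\ge2$, $0<\delta\le1$ and $0<\epsilon<1$, we prove that $M$ has relative error at most $\delta$, with probability at least $1-\epsilon$, once
$$n\ \ge\ 32\,\alpha^2\cdot 2^{(1-\frac1\alpha)H_\alpha(p)}\,\delta^{-2}\log(4/\epsilon).$$
This is Theorem 5, and Corollary 6 is the corresponding guarantee for $H$. They contain Theorem 6 and Corollary 7 of [7], and they match the sharper sample bounds of [10] up to absolute constants. The rates are therefore known, and our contribution is the proof.

**(b)** For real $\alpha>1$ and $K\ge4$, we derive the lower bounds given by the two-point construction of [7] from a single formula (Theorem 8). It replaces the four cases and the Bernoulli-type inequalities used there. This part is independent of (a).

#### 1.3.2 Techniques

Let $R^\alpha$ be the number of colliding $\alpha$-tuples, and let $\mu^\alpha$ be its mean. The upper bound takes three steps.

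1. $R$ is an $\ell_\alpha$-norm, so overwriting $\alpha$ samples by one symbol raises it by at most $2\alpha$.
2. Conditioning a tuple to collide amounts to such an overwrite. Summing over tuples compares the tails of $R$ at $t$ and at $t-2\alpha$.
3. Repeating this comparison shows that $R$ is close to $\mu$, except with exponentially small probability.

Steps 2 and 3 adapt the tail recursion of Arratia and Baxendale [4, Lemma 2.1], which builds on the use of size-bias couplings for concentration by Ghosh and Goldstein [6]. Size-biasing a count by forcing one of its events is standard. Arratia, Garibaldi and Kilian [5] do so for a different collision statistic, the number of balls that land in an occupied bin.

The bounds of [4] depend on a bound for the increment of the count itself. Here one planted collision can create on the order of $n^{\alpha-1}$ others. Our point is that the recursion still works if we *bias by the count but measure the increment of its root*. The root scale already appears in [10]. The elementary estimate $k-\alpha\le(k^{\underline\alpha})^{1/\alpha}\le k$ is also used, together with $\ell_\alpha$-norms, by Adibi and Krysta [3, Lemma A.3].

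Because the argument looks at one tuple at a time, it never has to count overlaps between tuples. It also centers $R$ directly at $\mu$ rather than at $\mathbb E R$, so it needs no bias estimate. Table 1 compares the three routes.

**Table 1** Ingredients of the proofs of the upper bound.

| Proof | Work specific to collisions | General tools |
|---|---|---|
| Variance [7, 9] | classify pairs of tuples by overlap, bound each $p_{2\alpha-\ell}$, sum the resulting series | monotonicity of norms, Chebyshev's inequality, a Chernoff bound for the median of batches |
| Self-bounding [10] | smooth the root, bound its local and total sensitivities, recenter by a moment lemma | concentration of self-bounding functions |
| This paper | overwrite one tuple, iterate the resulting inequality | triangle inequality |

## 2 Preliminaries

Logarithms are binary and alphabets are finite. We write $k^{\underline\alpha}=k(k-1)\cdots(k-\alpha+1)$ and $\|v\|_\alpha=(\sum_x|v(x)|^\alpha)^{1/\alpha}$. The samples $X_1,\dots,X_n$ are independent with distribution $p$, and $n(x)$ of them equal $x$.

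▶ **Definition 1** (Renyi entropy). For $\alpha>1$ let $p_\alpha=\sum_xp(x)^\alpha$ and $H_\alpha(p)=\frac1{1-\alpha}\log p_\alpha$. Equivalently,
$$\|p\|_\alpha^{-1}=2^{(1-\frac1\alpha)H_\alpha(p)}.$$

▶ **Definition 2** (Estimators). An algorithm reading $n$ samples is a *$(\delta,\epsilon)$-estimator* on a given alphabet if, for every $p$ on that alphabet, its output is within $\delta$ of $H_\alpha(p)$ with probability at least $1-\epsilon$.

## 3 Auxiliary Facts

In this section and the next, $n\ge\alpha\ge2$ are integers. A *tuple* is an ordered list of $\alpha$ distinct positions in $\{1,\dots,n\}$. For a tuple $I$, let $C_I$ be the event that the samples at these positions are all equal, so that $\Pr[C_I]=p_\alpha$.

There are $n^{\underline\alpha}$ tuples, and $n(x)^{\underline\alpha}$ of them carry only the symbol $x$. We can therefore define $R\ge0$ and $\mu>0$ by
$$R^\alpha=\sum_x n(x)^{\underline\alpha}=\sum_I\mathbf 1_{C_I},\qquad \mu^\alpha=\mathbb E[R^\alpha]=n^{\underline\alpha}\,p_\alpha.\tag{1}$$
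In this notation $M/p_\alpha=(R/\mu)^\alpha$.

▶ **Lemma 3** (Planting a collision). *Overwriting $\alpha$ of the samples by one common symbol increases $R$ by at most $2\alpha$.*

This is the triangle inequality; see Appendix A.

▶ **Lemma 4** (One step along a tail). *For every $t>0$,*
$$\Pr[R>t]\le(\mu/t)^\alpha\,\Pr[R>t-2\alpha],\tag{2}$$
$$\Pr[R\le t-2\alpha]\le(t/\mu)^\alpha\,\Pr[R\le t].\tag{3}$$

This follows by applying Lemma 3 to each tuple and summing; see Appendix B.

## 4 Upper Bounds

▶ **Theorem 5** (Estimating the power sum). *Let $p$ be any distribution, $\alpha\ge2$ an integer, $0<\delta\le1$ and $0<\epsilon<1$. If*
$$n\ \ge\ 32\,\alpha^2\cdot2^{(1-\frac1\alpha)H_\alpha(p)}\,\delta^{-2}\log(4/\epsilon),$$
*then Algorithm 1 satisfies $|M-p_\alpha|\le\delta p_\alpha$ with probability at least $1-\epsilon$.*

The same proof gives the guarantee for entropy.

▶ **Corollary 6** (Estimating the entropy). *Let $p,\alpha,\delta,\epsilon$ be as in Theorem 5. If*
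$$n\ \ge\ 2^{(1-\frac1\alpha)H_\alpha(p)}\left(\frac{32\,\alpha}{\delta}+\frac{128\log(2/\epsilon)}{\delta^2}\right),$$
*then Algorithm 1 satisfies $|H-H_\alpha(p)|\le\delta$ with probability at least $1-\epsilon$.*

**Proof of Theorem 5.** Fix $0<\theta\le1$ and put $k=\lfloor\theta\mu/(4\alpha)\rfloor$, so that $2\alpha k\le\theta\mu/2$. Apply (2) at the points $t=(1+\frac\theta2)\mu+2\alpha j$ for $1\le j\le k$. Apply (3) at the positive points $t=(1-\frac\theta2)\mu-2\alpha j$ for $0\le j<k$. Chaining these inequalities gives
$$\Pr[R>(1+\theta)\mu]\le\Pr\big[R>(1+\tfrac\theta2)\mu+2\alpha k\big]\le(1+\tfrac\theta2)^{-\alpha k},$$
$$\Pr[R<(1-\theta)\mu]\le\Pr\big[R\le(1-\tfrac\theta2)\mu-2\alpha k\big]\le(1-\tfrac\theta2)^{\alpha k}.$$
Both bounds are at most $2^{-\alpha k\theta/2}$, since $1-u\le(1+u)^{-1}\le2^{-u}$ on $[0,1]$. By (1) we have $\mu\ge(n-\alpha)\|p\|_\alpha\ge n\|p\|_\alpha-\alpha$, and so
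$$\frac{\alpha k\theta}2\ \ge\ \frac{\theta^2\mu}8-\frac{\alpha\theta}2\ \ge\ \frac{\theta^2n\|p\|_\alpha}8-\alpha\theta .$$
Thus, for all $n\ge\alpha$ and $0<\theta\le1$,
$$\Pr\big[\,|R/\mu-1|>\theta\,\big]\ \le\ 2^{\,1+\alpha\theta-\theta^2n\|p\|_\alpha/8}.\tag{4}$$

Take $\theta=\delta/(2\alpha)$. The assumption on $n$ makes the exponent in (4) at most $2-\log(4/\epsilon)=\log\epsilon$. Outside the event in (4), the ratio $M/p_\alpha=(R/\mu)^\alpha$ lies between $(1-\theta)^\alpha\ge1-\delta$ and $(1+\theta)^\alpha\le e^{\delta/2}\le1+\delta$. ◀

**Proof of Corollary 6.** Take $\theta=\delta/4$ in (4). The assumption on $n$ makes the exponent at most $1-\log(2/\epsilon)=\log\epsilon$. Since $|\log(1+u)|\le2|u|$ for $|u|\le\frac12$, outside the event in (4) we have
$$|H-H_\alpha(p)|=\frac\alpha{\alpha-1}\,\big|\log(R/\mu)\big|\le4\theta=\delta.\qquad◀$$

▶ **Remark 7** (The range of $\delta$). Assuming $\delta\le1$ loses nothing. For $\delta>1$, the constant $0$ estimates $p_\alpha$ within relative error $\delta$ without any samples. For entropy, the sample size of Algorithm 1 cannot keep decreasing as $\delta$ grows. Indeed, (1) gives $\Pr[R>0]\le(n\|p\|_\alpha)^\alpha$, so $H=+\infty$ with probability at least $\frac34$ whenever $n\le\frac12\|p\|_\alpha^{-1}$.

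## 5 Lower Bounds

Like [1, 7], we use Le Cam's two-point method and create an entropy gap with one heavy symbol. We choose two distributions that agree exactly on half of the alphabet, which makes their power sums easy to compare.

▶ **Theorem 8.** *Let $\alpha>1$ be real, $K\ge4$, $L=\lfloor K/2\rfloor$ and $0<\delta<\frac12\log L$. Every $(\delta,\frac13)$-estimator on $K$ symbols uses*
$$n\ \ge\ \frac13\left(\frac{L^{\alpha-1}-1}{2^{2\delta(\alpha-1)}-1}\right)^{1/\alpha}\tag{5}$$
*samples. In particular $n\ge\frac13(2^{-2\delta}L)^{1-\frac1\alpha}$. If also $\delta\le\frac12$, then $n\ge\frac16\,\delta^{-\frac1\alpha}L^{1-\frac1\alpha}$.*

**Proof.** Write the right-hand side of (5) as $1/(3\gamma)$. Then $0<\gamma<1$. Take disjoint sets $A$ and $B$ of $L$ symbols each, and let both $p$ and $q$ spread mass $1-\gamma$ uniformly over $A$. Let $p$ spread the remaining mass uniformly over $B$, and let $q$ put it on one point of $B$. Since $(1-\gamma)^\alpha+\gamma^\alpha<1$,
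$$\frac{q_\alpha}{p_\alpha}=\frac{(1-\gamma)^\alpha+\gamma^\alpha L^{\alpha-1}}{(1-\gamma)^\alpha+\gamma^\alpha}>1+\gamma^\alpha(L^{\alpha-1}-1)=2^{2\delta(\alpha-1)}.$$
The entropies therefore differ by more than $2\delta$.

Couple $n$ samples from $p$ with $n$ samples from $q$ so that corresponding draws agree unless both fall in $B$. Run the estimator on both sequences with the same random coins. The sequences differ with probability at most $n\gamma$, and when they are equal at least one run fails. Hence $1\le n\gamma+\frac13+\frac13$, which is (5).

The first special case follows from $\frac{a-1}{b-1}\ge\frac ab$ for $a\ge b>1$. For the second, convexity gives $2^{2\delta(\alpha-1)}-1\le2\delta(2^{\alpha-1}-1)$, and we then use the same inequality with $a=L^{\alpha-1}$ and $b=2^{\alpha-1}$. ◀

In the stated range, this recovers up to constants the bounds that follow from Lemma 11 and Corollary 9 of [7], with entropy gap $\Delta=2\delta$. For $1<\alpha<2$ those statements give a minimum of two terms, as in Table 1 of [7]. The introduction and Corollary 12 of [7] print a maximum instead, and we make no claim about that stronger version.

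## 6 Conclusion

For integer orders, the sample bound of Obremski and Skorski follows from the fact that one planted collision raises the root of the collision count only slightly. The same fact gives the logarithmic dependence on the error probability for Algorithm 1 itself. Independence of the samples is used only to compute $\Pr[C_I]$ and to describe the sample conditioned on $C_I$. It would be interesting to know for which dependent sources a similar description is available.

## A Proof of Lemma 3

**Proof.** By (1), $R=\|v\|_\alpha$, where $v(x)=(n(x)^{\underline\alpha})^{1/\alpha}$. Each $v(x)$ is nonnegative, is nondecreasing in $n(x)$, and satisfies $n(x)-\alpha\le v(x)\le n(x)$. After $\alpha$ samples are overwritten by a symbol $y$, the coordinate at $y$ is at most $n(y)+\alpha\le v(y)+2\alpha$, and no other coordinate has grown. With $e_y$ the unit vector at $y$, the new value of $R$ is therefore at most $\|v+2\alpha e_y\|_\alpha\le R+2\alpha$. ◀

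## B Proof of Lemma 4

**Proof.** Fix a tuple $I$. Conditioning on $C_I$ does not affect the samples outside $I$. So the conditioned sample can be generated by drawing an ordinary sample and overwriting the positions in $I$ by one independent symbol, equal to $y$ with probability $p(y)^\alpha/p_\alpha$. Lemma 3 now gives
$$\Pr[R>t\mid C_I]\le\Pr[R>t-2\alpha].$$
Multiply by $\Pr[C_I]$ and sum over $I$. By (1),
$$\mathbb E\big[R^\alpha\mathbf 1_{R>t}\big]\le\mu^\alpha\Pr[R>t-2\alpha].$$
The left side is at least $t^\alpha\Pr[R>t]$, which proves (2). Subtracting the last display from $\mathbb E[R^\alpha]=\mu^\alpha$ gives
$$\mathbb E\big[R^\alpha\mathbf 1_{R\le t}\big]\ge\mu^\alpha\Pr[R\le t-2\alpha].$$
Here the left side is at most $t^\alpha\Pr[R\le t]$, which proves (3). ◀
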